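\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Learning Submodular Influence Functions with the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allocation algorithms for viral marketing rely on the influence function being
monotone and submodular, and on the host being able to evaluate it. The host
usually obtains this function by fitting a cascade model to data. If the true
diffusion is submodular but follows some other model, how far off can the best
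cascade model be, and how accurately can the influence be learned or stored at
all? These are three standard questions about a monotone submodular function on
$n$ elements: approximation by coverage functions, distribution-free (PMAC)
learning, and sketching. For each, the known upper bound is about $\sqrt n$ and
the known lower bound about $n^{1/3}$.

We prove that the exponent is $1/3$ in all three cases. Every monotone submodular
function is within a factor $O(n^{1/3})$, on all sets, of a coverage function with
a polynomial-size description, namely the influence function of a two-layer
independent cascade network. A polynomial-time algorithm learns such a network,
with the same factor, from examples drawn from an arbitrary distribution. This
closes the polynomial gap left open by Balcan and Harvey. All three bounds are
optimal up to a factor $O((\log n)^{1/3})$.
\end{abstract}

\section{Introduction}

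A platform that sells viral marketing campaigns has to predict how many adoptions
a given set of initial users will cause. Since the work of \citet{KKT03},
algorithms for choosing these users have rested on the submodularity of this
prediction. \citet{DLBS13} describe a complete pipeline for a host with several
products. They fit a continuous-time cascade model for each product, build an
estimator of its influence, and maximize the total influence under budgets and
user limits. The approximation analysis of the last stage works for general
monotone submodular functions. The earlier stages depend on the cascade model,
and a host that doubts this model faces the following difficulties.
\begin{itemize}[noitemsep]
\item {\bf Model constraint:} the true influence may be any monotone submodular
function, while cascade models express only coverage functions.
\item {\bf Data constraint:} the host may know only the seed sets of past
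campaigns and their approximate influence, with no control over their distribution.
\item {\bf Storage constraint:} each product's influence must be summarized in
polynomial space before the budgets and user limits are known.
\end{itemize}
We determine the worst-case loss caused by each constraint, as a power of the
number $n$ of candidate users.

On the data side, \citet{DLBS14} and \citet{NPS15} learn influence functions
within particular diffusion models, and \citet{FK14} learn coverage functions
under the uniform distribution. The general question is due to \citet{BH18}, whose
work is the closest to ours. They learn every monotone submodular function, under
every distribution, within a factor $O(\sqrt n)$. They also construct matroids
that force a factor $\widetilde\Omega(n^{1/3})$, and they ask for the gap to be
closed. Their upper bound uses the theorem of \citet{GHIM09} that a monotone
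submodular function is within $\sqrt n$ of the square root of an additive function.

On the storage and model sides, the same gap appears. \citet{BDFKNR12} show that
coverage functions have almost exact sketches, and that $\widetilde\Theta(\sqrt n)$
is the right factor for subadditive and XOS functions; \citet{BCIW12} obtain the
latter factor for learning. Submodular functions lie between these classes, and
their exponent was left between $1/3$ and $1/2$. \citet{DDSSS13} record the bounds
$O(\sqrt n\log n)$ and $\Omega(n^{1/3}/\log^2n)$ for approximation by coverage
functions. We know of no earlier upper bound with exponent below $1/2$ for any of
the three questions, even with unlimited computation.

Our contributions are as follows.
\begin{itemize}[noitemsep]
\item Every monotone submodular function is within $O(n^{1/3})$ of a coverage
function on all sets. This coverage function has a polynomial-size description,
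so it is also a sketch.
\item Monotone submodular functions can be {\bf learned} within $O(n^{1/3})$ in
polynomial time under every distribution. The hypothesis is a cascade network,
and the observed values need only be correct within a factor of two. When the
values have polynomial range, the number of examples is nearly linear in $n$.
\item Each of the three tasks requires a factor $\Omega((n/\log n)^{1/3})$. This
part uses the construction of \citet{BH18} with different parameters.
\end{itemize}
In particular, submodular functions are polynomially easier to learn and to
sketch than XOS functions. The exponent is also settled for matroid rank
functions and gross substitutes valuations, since both classes contain the
lower bound instances.

The main new step is an inequality. After a few random sets of small value are
contracted, a submodular function is bounded by the geometric mean of an additive
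function and a coverage function, and both are small on every set of small value.
Some ingredients are familiar. Our balanced lists play the role of the John
ellipsoid in \citet{GHIM09}, and we find them by the harmonic local search used in
approval voting \citep{AEHLSS18}. That a random sample makes further marginals
small is the principle behind matroid sampling \citep{K98}. We also use the greedy
vectors of \citet{E70} and the compression argument of \citet{LW86}.

We formulate the problem first, then give the algorithm and its guarantees. The
appendix contains the complete proofs.

\section{Problem Formulation}

We make each of the three constraints precise and then reduce them to one fitting
problem.

\subsection{Model Constraints}

Let $V$ be a set of $n\ge2$ candidate users. For $f:2^V\to\mathbb R_{\ge0}$ write
$f(C\mid S)=f(C\cup S)-f(S)$. Throughout, $f$ is monotone and submodular with
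$f(\emptyset)=0$. Thus $f(C\mid S)$ is nonnegative and nonincreasing in $S$, and
$f$ is subadditive. Influence has these properties in every threshold model with
submodular activation functions \citep{MR10}. Conversely, any such $f$, scaled
into $[0,1]$, is the activation probability of a single node in that model.

A \emph{coverage function} has the form
\[
 g(B)=\sum_{\emptyset\ne U\subseteq V}a_U\,\one\{B\cap U\ne\emptyset\},
 \qquad a_U\ge0 .
\]
These are exactly the influence functions of independent cascade networks with
nonnegative node weights, in discrete time or in continuous time with a window
$T>0$. Indeed, once all transmission times are fixed, a node is reached in time
precisely when $B$ meets a certain subset of $V$, and averaging gives a coverage
function. For the converse, give the users weight zero, and for each $U$ create a
target of weight $a_U$ that every member of $U$ surely reaches in time.

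\subsection{Data Constraints}

A \emph{record} is a seed set $B$ with a label. The label is the symbol $\bot$ if
$f(B)=0$. Otherwise it is an integer $\ell$ with
\begin{equation}\label{eq:label}
 4^\ell/8\le f(B)\le4^\ell .
\end{equation}
Any estimate $y$ with $f(B)\le y\le2f(B)$ gives a valid label
$\lceil\log_4y\rceil$.

Following \citet{BH18}, an algorithm \emph{PMAC-learns within a factor $\alpha$}
if the following holds for every $f$ and every distribution on records. From
independent records it outputs, with probability at least $1-\delta$, a function
$g$ such that
\[
 \Pr_B\bigl[f(B)\le g(B)\le\alpha f(B)\bigr]\ge1-\epsilon ,
\]
where $B$ is the set in a fresh record.

Let $K\ge1$ bound the number of integers that satisfy \eqref{eq:label} for some
$B$. One can always take $K=O(n\log n)$, because
$f(\{e\})\le f(B)\le nf(\{e\})$ for the most valuable $e\in B$. If all nonzero
values lie in $[1,n]$, as they do when $V$ is the whole network and every adopter
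counts once, then $K=O(\log n)$.

\subsection{Storage Constraints}

An \emph{$\alpha$-sketch} of $f$ is a string from which a fixed decoder computes,
for every $B\subseteq V$, a number between $f(B)$ and $\alpha f(B)$.

In the problem of \citet{DLBS13}, each product $k$ has an influence function $f_k$
and a weight $a_k>0$. The host chooses seed sets $R_k$ to maximize
$\sum_ka_kf_k(R_k)$, subject to a budget for each product and a limit on the number
of products shown to each user. Sketches of the $f_k$ determine the optimum within
a factor $\alpha$, whatever the constraints and the number of products. They are
also necessary for this purpose. With one product, a slack budget, and limit $1$
on $B$ and $0$ elsewhere, the optimum is $a_1f_1(B)$.

\subsection{Overall Problem Formulation}

Given a finite collection of records of an unknown $f$, we want a coverage
function $g$ with
\begin{equation}\label{eq:fit}
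 f(B)\le g(B)\le\alpha f(B)\qquad\text{for every recorded set }B,
\end{equation}
whose description does not grow with the number of records. Applied to all $2^n$
sets, this answers the model and storage questions. Applied to a random sample, it
answers the data question.

The main idea already appears in the {\bf Uniform Scale} case, where one only has
to separate sets of value at most $1$ from sets of much larger value. We analyze
that case first.

\section{Algorithm}

Algorithm~\ref{alg:main} keeps a short list of recorded sets for each label,
solves one linear program, and assembles a network. It uses the parameters
\[
 t=\lceil n^{1/3}\rceil,\qquad h=\text{the least integer with }4^h\ge43t .
\]
Let $I$ be the set of integer labels that occur. For $i\in I$, the subroutine in
Algorithm~\ref{alg:list} returns a list $\Acal_i$ of $2n$ sets with label $i$,
with repetitions allowed. Let $c_i(e)$ be the number of its entries that contain
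$e$. For $\ell\in I$ define
\[
 I_\ell=\{i\in I:i\le\ell-h\},\qquad q_{\ell i}=2^{\ell-h-i}\quad(i\in I_\ell).
\]

The unknowns are weights $w_\ell(e)\in[0,4^\ell]$. Set
\begin{equation}\label{eq:xy}
 x_\ell(e)=\sum_{i\in I_\ell}\frac{q_{\ell i}}{2n}\cdot\frac{c_i(e)}{4^i},
 \qquad
 Y_\ell(B)=\sum_{i\in I_\ell}\frac{q_{\ell i}}{2n}
           \sum_{A\in\Acal_i}\ \max_{e\in A\cap B}w_\ell(e),
\end{equation}
where an empty maximum is $0$. Each record $(B,\ell)$ has its own auxiliary vector
$z\in\mathbb R^B$. Writing $z(C)=\sum_{e\in C}z(e)$, the record contributes the
constraints
\begin{align}
 &t\sum_{\ell'\in I}Y_{\ell'}(B)\le4^\ell, \label{eq:L1}\\
 &0\le z(e)\le w_\ell(e)\quad(e\in B),\qquad z(B)\ge4^\ell/16, \label{eq:L2}\\
 &z(A\cap B)\le4^i\quad(i\in I_\ell,\ A\in\Acal_i). \label{eq:L3}
\end{align}
This is a linear program, since each maximum in \eqref{eq:L1} can be replaced by a
variable that bounds it from above. The output is
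\begin{equation}\label{eq:g}
 g(B)=32t^2\sum_{\ell\in I}Y_\ell(B)
   +\sum_{\ell\in I}2\cdot4^\ell\Bigl(1-\prod_{e\in B}(1-p_\ell(e))\Bigr),
 \qquad
 p_\ell(e)=\min\Bigl\{1,\frac{32}{t^2\,4^\ell\,x_\ell(e)}\Bigr\},
\end{equation}
with $p_\ell(e)=1$ when $x_\ell(e)=0$.

\begin{algorithm}[t]
\caption{Fitting a Cascade Network}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a finite collection of records
\STATE Let $V_0$ be the union of the sets labeled $\bot$. Discard those records,
and delete $V_0$ from all other sets.
\FOR{$i\in I$}
\STATE Run Algorithm~\ref{alg:list} on the sets with label $i$ to obtain $\Acal_i$.
\ENDFOR
\STATE Find a solution of \eqref{eq:L1}--\eqref{eq:L3}.
\STATE Round each $w_\ell(e)$ down to a multiple of $4^\ell/(32n)$.
\ENSURE the function $B\mapsto g(B\setminus V_0)$, where \eqref{eq:g} uses the
rounded weights
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
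\caption{Balanced List}\label{alg:list}
\begin{algorithmic}[1]
\REQUIRE a nonempty family $\Fcal$ of subsets of $V$
\STATE Let $\Acal$ be any list of $2n$ members of $\Fcal$. At all times, $c(e)$
counts the entries that contain $e$.
\WHILE{some $B\in\Fcal$ has $\sum_{e\in B}1/(c(e)+1)>1/2$}
\STATE Append $B$ to $\Acal$.
\STATE Remove an entry $A$ that minimizes $\sum_{e\in A}1/c(e)$.
\ENDWHILE
\ENSURE $\Acal$
\end{algorithmic}
\end{algorithm}

\noindent{\bf Remark 1:} The output is the influence function of a two-layer
network of polynomial size, and hence a coverage function. Each term of the second
sum in \eqref{eq:g} is one target, which user $e$ reaches with probability
$p_\ell(e)$. Each maximum in \eqref{eq:xy} equals
$\int_0^\infty\one\{B\text{ meets }\{e\in A:w_\ell(e)>\theta\}\}\,d\theta$, which
needs at most $n$ targets.

\noindent{\bf Remark 2:} The algorithm never queries $f$. Values of $f$ outside
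the records appear only in the proof that the linear program is feasible.

\section{Theoretical Guarantees}

We first prove the basic inequality at one scale. The general case applies it at
all scales together.

\subsection{Uniform Scale}\label{sec:uni}

\noindent{\bf Intuition.} Suppose that the sets of value at most $1$ look like
random sets of size $d\le\sqrt n$. Summing the values of singletons certifies that
a typical set of this size has value at most $d$. Covering all of $V$ certifies a
value of about $n/d$. The two bounds meet at $\sqrt n$.

Submodularity gives a better second certificate. The union $S$ of $t$ random
low-value sets has value at most $t$. It contains about a $td/n$ fraction of any
other low-value set $B$, so by diminishing returns the marginals over $S$ of the
elements of $B$ sum to at most about $n/(td)$. The smaller of $d$ and $t+n/(td)$
is $O(n^{1/3})$ when $t=n^{1/3}$.

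Low-value sets need not look random, and they may overlap in large clusters. To
handle this, we charge each intersection with a listed set only for its largest
marginal.

Formally, let $\Fcal$ be a nonempty family of sets of value at most $1$, and let
$\Acal$ and $c$ be the result of Algorithm~\ref{alg:list}. Let $S$ be the union of
$t$ independent uniform entries of $\Acal$. With $1/0=\infty$, put
\[
 w(e)=\E f(\{e\}\mid S),\qquad
 X(B)=\sum_{e\in B}\frac{2n}{c(e)},\qquad
 Y(B)=\frac1{2n}\sum_{A\in\Acal}\max_{e\in A\cap B}w(e).
\]

\begin{theorem}\label{thm:uni}
Every $B\subseteq V$ with $X(B)<\infty$ satisfies
\[
 f(B)\le t+\sqrt{X(B)\,Y(B)} .
\]
For every $B\in\Fcal$, the right side is at most $t+\sqrt{2n/t}=O(n^{1/3})$.
\end{theorem}

\noindent{\bf Analysis.} We state the three steps in the generality needed later.
First, the list represents every member of $\Fcal$ well, which bounds $X$.

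\begin{claim}\label{cla:list}
Algorithm~\ref{alg:list} stops after $O(n^2\log n)$ iterations. Then
$\sum_{e\in B}1/c(e)\le1$ for every $B\in\Fcal$.
\end{claim}

Second, each random set uses up part of the value of $B$, and only $f(B)$ is
available in total. This bounds $Y$.

\begin{claim}\label{cla:contract}
Let $A_1,\dots,A_r$ be independent random subsets of $V$. Put
$S_k=A_1\cup\dots\cup A_k$ and $\phi_k(C)=\E f(C\mid S_k)$. Each $\phi_k$ is
monotone and submodular with $\phi_k(\emptyset)=0$, and
$f=\phi_0\ge\phi_1\ge\dots\ge\phi_r$. For every $B\subseteq V$,
\[
 \phi_k(B)\ge f(B)-\E f(S_k)
 \qquad\text{and}\qquad
 \sum_{k=1}^r\E\max_{e\in A_k\cap B}\phi_{k-1}(\{e\})\le f(B).
\]
\end{claim}

Third, a vector that is small on each element and on each listed set has a small
total.

\begin{claim}\label{cla:cs}
Consider a finite list of sets $A$ with numbers $\mu_A,b_A>0$, and put
$x(e)=\sum_{A\ni e}\mu_A/b_A$. Suppose that $x>0$ and $0\le z\le w$ on $B$, and
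that $z(A\cap B)\le b_A$ for every listed $A$. Then
\[
 z(B)^2\le\Bigl(\sum_{e\in B}\frac1{x(e)}\Bigr)
          \Bigl(\sum_A\mu_A\max_{e\in A\cap B}w(e)\Bigr).
\]
\end{claim}

Theorem~\ref{thm:uni} follows by applying Claim~\ref{cla:cs} to the successive
marginals of the elements of $B$ under $\phi_t$.

\subsection{General Case}

\noindent{\bf Intuition.} To certify that a set has value about $4^\ell$, we
contract sets whose labels are at most $\ell-h$. Adding up separate certificates
for all $\ell$ would lose a factor that grows with the number of scales. Two
choices prevent this loss. The contracted sets are nested, so the terms $Y_\ell$
of all scales share the single bound in Claim~\ref{cla:contract}. Also, the
multiplicity $q_{\ell i}$ doubles with $\ell$. This is fast enough for the additive
terms to decay geometrically, and slow enough for the contracted sets to stay cheap.

\begin{theorem}\label{thm:main}
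On any finite collection of records of $f$, Algorithm~\ref{alg:main} returns a
coverage function that satisfies \eqref{eq:fit} with
$\alpha=3224\lceil n^{1/3}\rceil$. Its running time is polynomial in $n$, the
number of records and $\max_{\ell\in I}|\ell|$.
\end{theorem}

The last parameter is bounded by the bit length of the observed values. We have
not optimized the constant. The theorem gives all three upper bounds.

\begin{theorem}\label{thm:cons}
Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let
$\alpha=O(n^{1/3})$ be as above.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item There is a coverage function $g$ with $f(B)\le g(B)\le\alpha f(B)$ for all
$B\subseteq V$.
\item The function $f$ has an $\alpha$-sketch consisting of $O(Kn^2)$ bits and at
most $K$ integer labels. It can be evaluated in polynomial time.
\item Algorithm~\ref{alg:main} PMAC-learns $f$ within a factor $\alpha$, in
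polynomial time, from
\[
 m=O\Bigl(\frac1\epsilon\Bigl(nK\log\frac{nK}\epsilon+\log\frac1\delta\Bigr)\Bigr)
\]
records.
\end{enumerate}
\end{theorem}

\noindent{\bf Analysis.} The true expected marginals, after the nested
contractions, solve the linear program.

\begin{claim}\label{cla:feas}
The constraints \eqref{eq:L1}--\eqref{eq:L3} are feasible.
\end{claim}

The algorithm may find a different solution. This does no harm, because
Claim~\ref{cla:cs} uses only the constraints.

\begin{claim}\label{cla:fit}
For every solution found in Step~4, and every record $(B,\ell)$ left after Step~1,
$4^\ell\le g(B)\le403\,t\,4^\ell$.
\end{claim}

Together with \eqref{eq:label}, these claims give Theorem~\ref{thm:main}. The
output is determined by $O(nK)$ records and $O(nK\log n)$ further bits, which
gives Theorem~\ref{thm:cons}.

\subsection{Lower Bounds}

\noindent{\bf Intuition.} \citet{BH18} showed that, among many random sets with
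small overlaps, any subfamily can be given low rank in a matroid while the other
sets keep high rank. Balancing their parameters gives the following.

\begin{theorem}\label{thm:lower}
The following hold even for matroid rank functions.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Approximation by coverage functions on all sets requires
$\alpha=\Omega((n/\log n)^{1/3})$.
\item Sketches of at most $s\ge2$ bits require $\alpha=\Omega((n/\log s)^{1/3})$.
\item PMAC learning with $\epsilon=\delta=1/10$ from $m\ge2$ examples requires
$\alpha=\Omega((n/\log m)^{1/3})$, even with exact values and unlimited computation.
\end{enumerate}
\end{theorem}

For polynomial $s$ and $m$, these bounds are within $O((\log n)^{1/3})$ of
Theorem~\ref{thm:cons}.

\section{Conclusion}

A monotone submodular influence function on $n$ users can be modeled by a cascade
network, stored, and learned within a factor $O(n^{1/3})$, and the exponent is
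optimal for each task. The remaining factor $(\log n)^{1/3}$ is open. So is the
best polynomial-time learning factor when the true function is itself a coverage
function, since Theorem~\ref{thm:lower} does not cover that case.

Two known limits still apply. A sketch that is accurate on all sets cannot be found
with polynomially many value queries, for which the factor is
$\Omega(\sqrt n/\log n)$ \citep{GHIM09}. And accuracy on most sets of a
distribution does not by itself allow one to optimize over all sets \citep{BRS17}.
The guarantee for the optimal allocation therefore comes from the sketch, while the
learning guarantee concerns the prediction of future campaigns.

\appendix
\section{Complete Proofs}

\subsection{Uniform Scale}

We use one standard fact. Let $\phi$ be monotone and submodular with
$\phi(\emptyset)=0$, and let $B=\{e_1,\dots,e_k\}$. The \emph{greedy vector}
$z(e_j)=\phi(\{e_j\}\mid\{e_1,\dots,e_{j-1}\})$ satisfies
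\begin{equation}\label{eq:greedy}
 z\ge0,\qquad z(B)=\phi(B),\qquad z(C)\le\phi(C)\quad\text{for all }C\subseteq B .
\end{equation}
For the last inequality, bound $z(e_j)$ by the marginal of $e_j$ over the earlier
elements of $C$, and sum over $e_j\in C$.

\begin{proof}[Proof of Claim~\ref{cla:list}]
Let $\Phi=\sum_eH_{c(e)}$, where $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$.
Appending $B$ raises $\Phi$ by more than $1/2$. Removing an entry $A$ then lowers
$\Phi$ by $\sum_{e\in A}1/c(e)$. The total of these amounts over the $2n+1$ entries
is the number of elements with $c(e)>0$, so the smallest is at most $n/(2n+1)$.
Each iteration therefore raises $\Phi$ by more than $1/(4n+2)$. Between iterations
$0\le\Phi\le nH_{2n}$, so there are $O(n^2\log n)$ of them.

At the end, $\sum_{e\in B}1/(c(e)+1)\le1/2$ for every $B\in\Fcal$. This forces
$c(e)\ge1$ on $B$, and hence $1/c(e)\le2/(c(e)+1)$. Summing proves the claim.
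\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:contract}]
For fixed $S$, the function $f(\cdot\mid S)$ is monotone and submodular and
vanishes on $\emptyset$. It decreases as $S$ grows, and $f(B\mid S)\ge f(B)-f(S)$.
Taking expectations proves everything except the last inequality. For that
inequality, note that
\[
 f(B\cap S_k)-f(B\cap S_{k-1})
 =f(B\cap A_k\mid B\cap S_{k-1})
 \ge f(B\cap A_k\mid S_{k-1}).
\]
Since $S_{k-1}$ is independent of $A_k$, the expectation of the right side given
$A_k$ is $\phi_{k-1}(B\cap A_k)$. By monotonicity this is at least
$\max_{e\in A_k\cap B}\phi_{k-1}(\{e\})$. The left sides sum to
$f(B\cap S_r)\le f(B)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:cs}]
By the Cauchy--Schwarz inequality,
$z(B)^2\le\bigl(\sum_{e\in B}1/x(e)\bigr)\bigl(\sum_{e\in B}x(e)z(e)^2\bigr)$.
The second factor equals
\[
 \sum_A\frac{\mu_A}{b_A}\sum_{e\in A\cap B}z(e)^2
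 \le\sum_A\frac{\mu_A}{b_A}\,z(A\cap B)\max_{e\in A\cap B}z(e)
 \le\sum_A\mu_A\max_{e\in A\cap B}w(e).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Apply Claim~\ref{cla:contract} to $t$ independent uniform entries of $\Acal$, so
that $w(e)=\phi_t(\{e\})$. Subadditivity gives $f(S)\le t$, and hence
$f(B)\le t+\phi_t(B)$. Let $z$ be the greedy vector of $\phi_t$ on $B$. By
\eqref{eq:greedy}, we have $0\le z\le w$, and $z(A\cap B)\le f(A)\le1$ for all
$A\in\Acal$. Claim~\ref{cla:cs} with $\mu_A=1/(2n)$ and $b_A=1$ gives
$\phi_t(B)^2\le X(B)Y(B)$. This proves the first assertion.

For $B\in\Fcal$, Claim~\ref{cla:list} gives $X(B)\le2n$. Since
$\phi_t\le\phi_{k-1}$ for $k\le t$, Claim~\ref{cla:contract} gives
$tY(B)\le f(B)\le1$.
\end{proof}

\subsection{General Case}

Subadditivity gives $f(V_0)=0$, so $f(B\setminus V_0)=f(B)$ for all $B$. Step~1
therefore keeps all labels valid, and the output is zero on every set labeled
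$\bot$. In the next two proofs, the records are those left after Step~1.

\begin{proof}[Proof of Claim~\ref{cla:feas}]
Draw independent random sets in stages, one stage for each $\ell\in I$ in
increasing order. In stage $\ell$, for each $i\in I_\ell$, draw $tq_{\ell i}$
uniform entries of $\Acal_i$. This number is a positive integer. Let $S^\ell$ be
the union of all sets drawn up to the end of stage $\ell$, and put
\[
 \phi^\ell(C)=\E f(C\mid S^\ell),\qquad w_\ell(e)=\min\{4^\ell,\phi^\ell(\{e\})\}.
\]
Every entry of $\Acal_i$ has value at most $4^i$. Extending the sums to all
integers in their ranges,
\begin{equation}\label{eq:cheap}
 f(S^\ell)\le\sum_{\ell'\le\ell}\ \sum_{i\le\ell'-h}t\,2^{\ell'-h+i}
 =\sum_{\ell'\le\ell}2t\,4^{\ell'-h}
 =\frac83\,t\,4^{\ell-h}\le\frac{4^\ell}{16}.
\end{equation}

Fix a record $(B,\ell)$, and apply Claim~\ref{cla:contract} to the whole sequence
of draws. If the $k$-th draw belongs to stage $\ell'$ and comes from $\Acal_i$, then
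$\phi_{k-1}\ge\phi^{\ell'}$. Its term in the claim is therefore at least
\[
 \frac1{2n}\sum_{A\in\Acal_i}\max_{e\in A\cap B}w_{\ell'}(e).
\]
The draws of stage $\ell'$ together contribute at least $tY_{\ell'}(B)$. Hence
$t\sum_{\ell'}Y_{\ell'}(B)\le f(B)\le4^\ell$, which is \eqref{eq:L1}.

Let $z$ be the greedy vector of $\phi^\ell$ on $B$. For $e\in B$ we have
$0\le z(e)\le\phi^\ell(\{e\})\le f(B)\le4^\ell$, so $z(e)\le w_\ell(e)$. By
\eqref{eq:label} and \eqref{eq:cheap},
\[
 z(B)=\phi^\ell(B)\ge4^\ell/8-4^\ell/16=4^\ell/16 .
\]
This proves \eqref{eq:L2}. Finally, $z(A\cap B)\le\phi^\ell(A\cap B)\le f(A)\le4^i$
for $A\in\Acal_i$, which is \eqref{eq:L3}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:fit}]
Fix a record $(B,\ell)$. Round the entries of its vector $z$ down to multiples of
$4^\ell/(32n)$, as Step~5 does for $w_\ell$. The rounded values satisfy
\eqref{eq:L1}--\eqref{eq:L3}, except that we now only know $z(B)\ge4^\ell/32$. We
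use the rounded values below.

\smallskip\noindent\emph{Lower bound, Case 1:} $\sum_{e\in B}p_\ell(e)\ge1$. The
term with index $\ell$ in the second sum of \eqref{eq:g} is at least
$2\cdot4^\ell(1-\exp(-1))\ge4^\ell$.

\smallskip\noindent\emph{Lower bound, Case 2:} $\sum_{e\in B}p_\ell(e)<1$. Then
$p_\ell(e)<1$ for all $e\in B$. So $x_\ell>0$ on $B$, and
$\sum_{e\in B}1/x_\ell(e)<t^24^\ell/32$. Apply Claim~\ref{cla:cs} to the entries of
all lists $\Acal_i$ with $i\in I_\ell$, taking $\mu_A=q_{\ell i}/(2n)$ and
$b_A=4^i$. It gives
\[
 \Bigl(\frac{4^\ell}{32}\Bigr)^2\le\frac{t^24^\ell}{32}\,Y_\ell(B).
\]
Thus $g(B)\ge32t^2Y_\ell(B)\ge4^\ell$.

\smallskip\noindent\emph{Upper bound.} By \eqref{eq:L1}, the first part of
\eqref{eq:g} is at most $32t\,4^\ell$. Since $4^h<172t$, the terms of the second
part with index $\ell'<\ell+h$ sum to at most
$\frac23\,4^{\ell+h}\le115t\,4^\ell$.

If $\ell'\ge\ell+h$, then $\ell\in I_{\ell'}$, so
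$x_{\ell'}(e)\ge q_{\ell'\ell}\,c_\ell(e)/(2n\,4^\ell)$. Claim~\ref{cla:list},
applied to $\Acal_\ell$, bounds the term with index $\ell'$ by
\[
 2\cdot4^{\ell'}\sum_{e\in B}p_{\ell'}(e)
 \le\frac{64}{t^2}\sum_{e\in B}\frac1{x_{\ell'}(e)}
 \le\frac{128\,n\,4^\ell}{t^2\,q_{\ell'\ell}} .
\]
Since $\sum_{\ell'\ge\ell+h}1/q_{\ell'\ell}\le2$ and $n\le t^3$, these terms sum to
at most $256t\,4^\ell$. The three bounds add up to $403t\,4^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step~4 succeeds by Claim~\ref{cla:feas}, and the output is a coverage function by
Remark~1. Claim~\ref{cla:fit} and \eqref{eq:label} give
$f(B)\le g(B)\le8\cdot403\,t\,f(B)$ on all recorded sets. The lists take polynomial
time by Claim~\ref{cla:list}. The linear program has polynomially many variables
and constraints, and its coefficients have $O(\log n+\max_{\ell\in I}|\ell|)$ bits.
\end{proof}

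\begin{proof}[Proof of Theorem~\ref{thm:cons}]
For (a) and (b), apply Theorem~\ref{thm:main} to all subsets of $V$, with label
$\lceil\log_4f(B)\rceil$ when $f(B)>0$. The output is determined by $V_0$, the set
$I$, at most $2nK$ listed sets, and at most $nK$ rounded weights. Each weight is
specified by an integer in $\{0,\dots,32n\}$. This gives the stated size, and
\eqref{eq:g} evaluates the sketch.

For (c), note that $V_0$ is the union of at most $n$ recorded sets. Each list
consists of $2n$ records, which also carry its label. So the output is determined
by at most $\kappa=n+2nK$ records of the sample and by the rounded weights. Call
the number of lists, the positions of these records, and the integers specifying
the weights a \emph{description}. The number of descriptions is at most
\[
 D=(K+1)(m+1)^\kappa(32n+1)^{nK}.
\]

Fix a description and condition on the records it names. This fixes the function
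$g$ that it describes, if there is one. The other records, at least $m-\kappa$ of
them, remain independent. If $g$ violates $f\le g\le\alpha f$ with probability more
than $\epsilon$, then it fits all of them with probability at most
$\exp(-\epsilon(m-\kappa))$. The actual output fits every record by
Theorem~\ref{thm:main}. So the algorithm fails with probability at most
$D\exp(-\epsilon(m-\kappa))$, which is at most $\delta$ for the stated $m$.
\end{proof}

\subsection{Lower Bounds}

The next lemma is the construction of \citet{BH18}, written in terms of the rank
function.

\begin{lemma}\label{lem:bh}
Let $M\ge2$, $b=2\lceil\log_2(4M)\rceil$ and $\rho=\lfloor(n/(100b))^{1/3}\rfloor$.
Suppose $\rho\ge2$, and put $d=b\rho$. There are sets $A_1,\dots,A_M\subseteq V$
with the following property. For every $L\subseteq[M]$, some matroid rank function
$f_L\le d$ has $f_L(A_i)=b$ for $i\in L$ and $f_L(A_i)=d$ for $i\notin L$.
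\end{lemma}

\begin{proof}
Note that $d\le n$. Take $d$ disjoint groups of $\lfloor n/d\rfloor\ge n/(2d)$
elements. Each $A_i$ picks one uniform element from each group, all independently.
For $J\subseteq[M]$ put
\[
 A(J)=\bigcup_{i\in J}A_i,\qquad\Psi(S,J)=|S\cup A(J)|-(d-b)|J| .
\]
Fix $J$ of size $k$ with $1\le k\le4\rho$. Then $\Psi(\emptyset,J)$ is $bk$ minus
the number of picks for $J$ that repeat an earlier pick for $J$. Each of the $dk$
picks is a repeat with conditional probability at most $2dk/n$. With $r=bk/2$, the
probability of at least $r$ repeats is at most
\[
 \binom{dk}{r}\Bigl(\frac{2dk}{n}\Bigr)^r
 \le\Bigl(\frac{3dk}{r}\cdot\frac{2dk}{n}\Bigr)^r
 \le\Bigl(\frac{48b\rho^3}{n}\Bigr)^r\le2^{-r}\le(4M)^{-k}.
\]
There are at most $M^k$ such $J$, and $\sum_{k\ge1}4^{-k}<1$. So we can fix the
sets in such a way that
\begin{equation}\label{eq:expand}
 \Psi(\emptyset,J)\ge b|J|/2\qquad\text{whenever }|J|\le4\rho .
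\end{equation}
Define
\[
 f_L(S)=\min\Bigl\{d,\ \min_{J\subseteq L,\ |J|\le2\rho}\Psi(S,J)\Bigr\}.
\]
This function is integer valued and monotone, its marginals are at most $1$, and
$f_L(\emptyset)=0$.

We check that $f_L(S)+f_L(S')\ge f_L(S\cup S')+f_L(S\cap S')$. If $f_L(S)$ or
$f_L(S')$ equals $d$, this follows from monotonicity and $f_L\le d$. Otherwise let
$J$ and $J'$ attain the two minima. Then
\[
 \Psi(S,J)+\Psi(S',J')\ge\Psi(S\cup S',J\cup J')+\Psi(S\cap S',J\cap J').
\]
The last term is at least $f_L(S\cap S')$. The term before it is at least
$f_L(S\cup S')$: by definition if $|J\cup J'|\le2\rho$, and otherwise because
\eqref{eq:expand} makes it at least $d$. So $f_L$ is a matroid rank function.

Finally, $\Psi(\emptyset,J)\ge b$ whenever $1\le|J|\le4\rho$, with equality for
singletons. Let $|J|\le2\rho$. If $i\in J$, then
$\Psi(A_i,J)=\Psi(\emptyset,J)\ge b$. If $i\notin J$, then
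$\Psi(A_i,J)=\Psi(\emptyset,J\cup\{i\})+d-b\ge d$. Taking $J=\{i\}$ when $i\in L$
gives the stated values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we apply Lemma~\ref{lem:bh}. If $\rho<2$, the assertion follows from
$\alpha\ge1$.

(a) Take $M=n^2$ and a uniformly random $L$. For $U\subseteq V$, let $P_U$ and
$Q_U$ count the sets $A_i$ that meet $U$ and have $i\notin L$ and $i\in L$,
respectively. Since $\exp(1/3)+\exp(-2/3)<2$, we have $\E\exp((P_U-2Q_U)/3)\le1$.
Hence $\Pr[P_U>2Q_U+3n]\le\exp(-n)$. Also $|L|\le M/2$ with probability at least
$1/2$, and $2^n\exp(-n)<1/2$. So some $L$ has $|L|\le M/2$ and $P_U\le2Q_U+3n$ for
all $U$. If a coverage function satisfies $f_L\le g\le\alpha f_L$, then summing
these inequalities with its weights $a_U$ gives
\[
 \frac{Md}2\le\sum_{i\notin L}g(A_i)\le2\sum_{i\in L}g(A_i)+3n\,g(V)
 \le M\alpha b+3n\alpha d\le2M\alpha b .
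\]
The last step uses $d\le n$ and $b\ge3$. Thus $\alpha\ge\rho/4$.

(b) Take $M=s+1$. If $\alpha<\rho$, the intervals $[b,\alpha b]$ and $[d,\alpha d]$
are disjoint, so an $\alpha$-sketch of $f_L$ determines $L$. But there are fewer
than $2^M$ strings of at most $s$ bits.

(c) Take $M=2m$, a uniformly random $L$, and examples $A_i$ with $i$ uniform in
$[M]$. A fresh index is absent from the sample with probability at least $1/2$. Its
membership in $L$ is then independent of everything the learner has seen. If
$\alpha<\rho$, the prediction at that index fails with probability at least $1/2$.
The expected error is thus at least $1/4$, whereas the PMAC guarantee would make it
at most $\epsilon+\delta=1/5$.
\end{proof}

\end{document}
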